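# The Minimal Order of Lipschitz Parameter Estimators under Interval Excitation, with Application to the Power Balance of Robot Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states are needed to recover the $w$ parameters of a noise-free linear regression from every interval exciting regressor. For estimators given by locally Lipschitz differential equations with arbitrary output maps, the answer is exactly $w(w+3)/2$. The dynamic extension of the LS+DREM estimator is therefore within one state of the minimum. If the parameters range over a ball of radius $\rho$, one state fewer than the minimum forces a worst-case asymptotic error of at least $\rho/3$. With two states fewer, no estimator improves on the center of the ball in the worst case. The same thresholds, with $n$ in place of $w$, govern the estimation of the viscous friction of a serial arm with $n\ge2$ joints from its motion and supplied power. This holds even for estimators that are designed for the arm and know its other parameters.

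## 1 Introduction

The gradient estimator has one state per unknown parameter, and it converges exponentially under persistent excitation. Several schemes need only *interval excitation* (IE) [2]. They include concurrent learning [3], composite learning [4], least squares with dynamic regressor extension and mixing (LS+DREM) [5], and least squares with fading regularization [6]. Each of them stores a matrix or a collection of past data.

Cervantes-Pérez et al. [1] build three composite adaptive robot controllers on LS+DREM and on the power-balance regression of [7]. Low memory cost is one of the advantages they report. For an arm with seven parameters, their implementation of composite learning stores 39,200 matrix entries, whereas LS+DREM integrates a few dozen states. We ask how much further this cost can be reduced.

The closest lower bounds that we know come from learning theory. Dagan, Kur and Shamir [8] show, by packing a Grassmannian, that solving a streamed linear system approximately takes $\Omega(w^2)$ bits. Sharan, Sidford and Valiant [9] show that subquadratic memory slows convergence for random regressors. These results give orders of magnitude, and they count bits, so they do not bound the number of real states of a differential equation. Counting real variables under a smoothness assumption is an idea from communication complexity [10, 11]. We are not aware of an earlier exact bound under IE.

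Our argument has three ingredients.

- **M1.** The state must identify the equations received so far, because later data may be blind to the difference between two candidate parameter vectors.
- **M2.** A very weak new equation barely moves the state, yet it must be recorded. The state set then acquires one dimension for each free coefficient of the equation, and one more for its strength.
- **M3.** Čech cohomology and the Brouwer degree make this count rigorous without differentiability.

The contributions concern noise-free data and estimators given by locally Lipschitz differential equations.

- **C1.** Convergence for every IE regressor requires exactly $w(w+3)/2$ states. We also find the least worst-case error for every smaller order but one, where we bound it within a factor of $3/2$.
- **C2.** At least $\lfloor w^2/4\rfloor$ states are needed even if the regressor is known to be well conditioned.
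- **C3.** For a serial arm with $n\ge2$ joints and known inertial and gravitational parameters, estimating the viscous friction from the motion and the power requires exactly $n(n+3)/2$ states. With the joint torques, $2n$ states suffice.

Section 2 formulates the problem, and Section 3 collects preliminary results. Section 4 contains the lower bounds, which Section 5 applies to the design in [1]. Section 6 concludes. The topological proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $D_w:=w(w+3)/2$.

## 2 System Dynamics and Estimation Problem Formulation

### 2.1 System dynamics

Consider the fully actuated Euler–Lagrange system

$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla U(q)+\mathcal R\dot q=\tau,\qquad q\in\mathbb R^n.\tag{1}$$

Here $M=\sum_iM_i(q)\theta_{M_i}$, $U=\sum_jU_j(q)\theta_{U_j}$ and $\mathcal R=\operatorname{diag}(\theta_R)$. The matrices $M_i$ are symmetric, and the $M_i$ and $U_j$ are known $C^1$ functions. With $\theta=\operatorname{col}(\theta_M,\theta_U,\theta_R)\in\mathbb R^w$, the supplied power is

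$$P:=\dot q^\top\tau=\frac{d}{dt}\Big[\tfrac12\dot q^\top M\dot q+U\Big]+\dot q^\top\mathcal R\dot q=:\phi^\top\theta .\tag{2}$$

The filters $\dot\Omega=-\lambda\Omega+\phi$ and $\dot y=-\lambda y+P$, started at zero, give the regression used in [1, 7]:

$$y=\Omega^\top\theta.\tag{3}$$

A continuous regressor $\Omega$ is IE if $\int_0^{t_c}\Omega\Omega^\top dt\ge c_cI$ for some $t_c,c_c>0$. Equivalently, no nonzero constant vector is orthogonal to $\Omega(t)$ for all $t$. In particular, $\Omega$ is IE if and only if $\phi$ is.

The following assumption is used only in Section 4.3.

**Assumption 1.** We have $n\ge2$. The $M_i$ are linearly independent, and so are the $\nabla U_j$. The $(n,n)$ entry of each $M_i$ is constant.

Independence is necessary for IE. The last condition holds for serial arms, where $M_{nn}$ is the inertia of the last link about its joint axis, or its mass if that joint is prismatic.

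### 2.2 Problem formulation

Let $\theta$ range over the ball $\mathcal B=\{|\theta-\theta_0|\le\rho\}$, with $\rho>0$. Data $(\Omega,y)$ are *admissible* if $\Omega$ is continuous and IE, and (3) holds for some $\theta\in\mathcal B$. Until Section 4.3, $\Omega$ need not come from a robot.

**Definition 1.** An *estimator of order $N$* is a system

$$\dot\xi=f(t,\xi,\Omega,y),\qquad \xi(0)=\xi_0\in\mathbb R^N,\qquad \hat\theta=h(t,\xi,\Omega,y),\tag{4}$$

whose solution exists on $[0,\infty)$ for all admissible data. The map $f$ is continuous and Lipschitz in $\xi$ on compact sets, and $h$ is arbitrary. The *worst-case error* of the estimator is

$$\mathcal E:=\sup\ \limsup_{t\to\infty}|\hat\theta(t)-\theta|,$$

with the supremum taken over all admissible data.

The problem is to find $\mathcal E_N$, the infimum of $\mathcal E$ over estimators of order $N$. The estimator has a free clock and needs to work from only one initial state. No rate of convergence is required. It cannot choose the regressor, and it must cope with every excitation level $c_c>0$.

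## 3 Preliminary Material

### 3.1 Least squares with $D_w$ states

It is classical that $\int\Omega\Omega^\top$ and $\int\Omega y$, which have $D_w$ distinct entries, determine $\theta$ under IE. The next realization is polynomial and time invariant, and its estimate is part of its state. It is a continuous-time relative of fading regularization [6], and its error identity is the usual one for least squares [5].

**Proposition 1.** Let $\gamma>0$ and consider the estimator of order $D_w$

$$\begin{aligned}\dot F&=-F\Omega\Omega^\top F-\gamma F(I-F),& F(0)&=I,\\ \dot{\hat\theta}&=F\Omega(y-\Omega^\top\hat\theta)+\gamma F(\hat\theta-\theta_0),&\hat\theta(0)&=\theta_0,\end{aligned}\tag{5}$$

where $F$ is symmetric. If $\Omega$ is IE, then for every $\theta\in\mathbb R^w$,

$$|\hat\theta(t)-\theta|\le\frac{|\theta_0-\theta|}{1+c_ce^{\gamma(t-t_c)}},\qquad t\ge t_c .$$

*Proof.* Let $S(t)=\int_0^te^{\gamma(t-s)}\Omega\Omega^\top ds$, so that $\dot S=\gamma S+\Omega\Omega^\top$. Substitution shows that $F=(I+S)^{-1}$ and $\hat\theta=\theta+F(\theta_0-\theta)$ solve (5). For $t\ge t_c$ we have $S(t)\ge c_ce^{\gamma(t-t_c)}I$. ∎

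### 3.2 Two lemmas on dimension

Let $H^*$ denote Čech cohomology with coefficients in $\mathbb Z_2$. For a nonempty compact set $K\subset\mathbb R^N$, define

$$\dim K:=\max\{d:\ H^d(K,A)\ne0\text{ for some closed }A\subset K\}.$$

This is the cohomological dimension modulo 2 [13]. It is invariant under homeomorphisms, is zero for a point, and is at most $N$. The following lemmas are proved in the Appendix.

**Lemma 1.** Let $Z=[-1,1]^m$ with $m\ge1$. Let $\Phi:K\times Z\times[0,1]\to\mathbb R^N$ be continuous, with $\Phi(x,z,0)=x$. Suppose that

$$\Phi(x,z,s)=\Phi(x',z',s'),\quad s,s'>0\quad\Longrightarrow\quad z=z'.$$

Then the image of $\Phi$ has dimension at least $\dim K+m+1$.

**Lemma 2.** Let $\Phi_1,\dots,\Phi_\ell:K\times[0,1]\to\mathbb R^N$ be continuous, with $\Phi_i(x,0)=x$. Suppose that the sets $I_i=\Phi_i(K\times(0,1])$ are pairwise disjoint. If $\ell=2$, then $N\ge\dim K+1$. If $\ell=4$, then $N\ge\dim K+2$.

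Neither lemma assumes injectivity in $x$ or $s$, and the images for $s>0$ may meet $K$.

## 4 Three Lower Bounds on the Estimator Order

Fix a smooth function $\psi$ with compact support in $(0,1)$ and $\int\psi^2=1$. For $a\in\mathbb R^w$ and $b\in\mathbb R$, the *pulse* $(a,b)$ on the time slot $[k-1,k]$ is the input

$$\Omega(t)=a\,\psi(t-k+1),\qquad y(t)=b\,\psi(t-k+1).$$

It is generated by every $\theta$ with $a^\top\theta=b$. We call $a$ its *row*. A finite sequence of pulses, followed by zero, is IE exactly when its rows span $\mathbb R^w$.

### 4.1 The minimal order under interval excitation

**Proposition 2.** For every $w\ge1$,

$$\begin{cases}\mathcal E_N=\rho,& N\le D_w-2,\\ \rho/3\le\mathcal E_N\le\rho/2,& N=D_w-1,\\ \mathcal E_N=0,&N\ge D_w.\end{cases}\tag{6}$$

The lower bounds remain valid if only smooth regressors with compact support are admissible.

*Proof.* **Upper bounds.** The constant output $\theta_0$ gives $\mathcal E_N\le\rho$, and Proposition 1 covers $N\ge D_w$.

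For $N=D_w-1$, integrate $g=\int_0^t\Omega(y-\Omega^\top\theta_0)$ and the traceless part $G_0$ of $\int_0^t\Omega\Omega^\top$. Put $p(\mu)=(G_0+\mu I)^{-1}g$, and call $\mu$ allowed if $G_0+\mu I>0$ and $|p(\mu)|\le\rho$. For $t\ge t_c$, we have $\theta-\theta_0=p(\mu)$ for some allowed $\mu$.

In an orthonormal eigenbasis of $G_0$, each coordinate of $p(\mu)$ has a fixed sign, and its modulus is nonincreasing in $\mu$. Let $p_*$ be the limit of $p(\mu)$ as $\mu$ decreases to the infimum of the allowed values. Then $|p_*|\le\rho$, and each coordinate of an allowed $p(\mu)$ lies between zero and the corresponding coordinate of $p_*$. The output $\theta_0+p_*/2$ therefore has error at most $\rho/2$.

**Lower bounds.** Consider an estimator of order $N$ such that $2\mathcal E<\kappa\rho$ for some $\kappa\in(0,2)$.

*Step 1: test records.* Choose $e\in\mathbb R^w$ with $|e|<\rho$ and $2\mathcal E<\kappa|e|$. Choose a basis $v_1,\dots,v_w$ with $v_j^\top e=0$ for $j<w$ and $v_w^\top e=1$. We use the coordinates $x_j=v_j^\top(\theta-\theta_0)$.

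For $0<\eta\le1/w$, define the box

$$\mathcal Q=\{\theta:\ |x_j|\le w\eta\ \text{ for }j<w,\quad |x_w|\le1\}.$$

On $\mathcal Q$ we have $\theta=\theta_0+x_we+O(\eta)$. Fix $\eta$ so small that $\mathcal Q\subset\mathcal B$ and

$$\theta,\theta'\in\mathcal Q,\quad|x_w-x_w'|\ge\kappa\quad\Longrightarrow\quad|\theta-\theta'|>2\mathcal E.\tag{7}$$

Consider the triangular system

$$x_k=\eta\Big(z^k_0+\sum_{j>k}z^k_jx_j\Big)\quad(k<w),\qquad x_w=z^w.\tag{8}$$

Its $k$th equation is labeled by a point $z^k$ of the cube $Z_k=[-1,1]^{w-k+1}$. Write that equation as $a_k(z^k)^\top\theta=b_k(z^k)$, where $a_k(z^k)=v_k-\eta\sum_{j>k}z^k_jv_j$.

A *record of length $k$* is a sequence of pulses

$$\big(s_ja_j(z^j),\,s_jb_j(z^j)\big),\qquad z^j\in Z_j,\quad s_j\in[0,1],\quad j=1,\dots,k .$$

Take any values of $x_{k+1},\dots,x_w$ in the ranges permitted by $\mathcal Q$. Back substitution in the first $k$ equations of (8) completes them to a point of $\mathcal Q$, which generates the record. Every record is thus an initial segment of admissible data.

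*Step 2: the state identifies the last equation.* Suppose that two records of length $k$, with $s_k>0$ and $s_k'>0$, lead to the same state $\xi(k)$. Denote their last labels by $z$ and $z'$. We claim that

$$z=z'\ \text{ if }k<w,\qquad\qquad|z-z'|<\kappa\ \text{ if }k=w.\tag{9}$$

Assume otherwise. We first find $\theta,\theta'\in\mathcal Q$ with $|x_w-x_w'|\ge\kappa$, such that each solves the $k$ equations of its own record and violates the last equation of the other.

For $k=w$, take the solutions of the two systems (8). For $k<w$, the right-hand sides of the two last equations differ by a nonzero affine function of $(x_{k+1},\dots,x_w)$. Choose two permitted points at which this function does not vanish, one with $x_w$ near $1$ and one with $x_w$ near $-1$. Complete the first using the first record, and the second using the second record.

Let $\delta=\theta-\theta'$. By construction, the last row of each record is not orthogonal to $\delta$. Append to both records the same $w-1$ pulses, with rows spanning $\delta^\perp$, and then zero input. The parameters $\theta$ and $\theta'$ generate the same output on this continuation, and both prolonged records are IE.

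The two runs have equal states at time $k$ and equal inputs afterwards, so their estimates agree for $t\ge k$. Hence $|\delta|\le2\mathcal E$, which contradicts (7). This proves (9).

*Step 3: counting dimensions.* Let $X_k$ be the set of states reached at time $k$ by records of length $k$, with $X_0=\{\xi_0\}$. The transition map

$$X_{k-1}\times Z_k\times[0,1]\to X_k$$

is onto, and it is continuous by continuous dependence of solutions on initial states and parameters. In particular, every $X_k$ is compact.

For $s_k=0$, this map does not depend on $z^k$. It is then injective in the initial state, because solutions of (4) are unique backward in time. So it maps $X_{k-1}$ homeomorphically onto a compact set $K$. Identifying $X_{k-1}$ with $K$, we obtain a continuous map $\Phi$ with $\Phi(x,z,0)=x$.

For $k<w$, (9) and Lemma 1 give $\dim X_k\ge\dim X_{k-1}+w-k+2$. Therefore

$$\dim X_{w-1}\ge\sum_{k=1}^{w-1}(w-k+2)=D_w-2 .$$

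For $k=w$, we apply Lemma 2 to the maps $\Phi(\cdot,z,\cdot)$. By (9), labels at distance at least $\kappa$ give disjoint images for $s>0$.

- If $\mathcal E<\rho$, some $\kappa<2$ is available. The labels $\pm1$ give $N\ge D_w-1$.
- If $\mathcal E<\rho/3$, take $\kappa=2/3$. The labels $\pm1,\pm\frac13$ give $N\ge D_w$.

These are the lower bounds in (6). ∎

**Remark 1.** The constant $1/3$ is attained when $w=1$. With $\bar y=y-\Omega\theta_0$ and $\xi(0)=0$, take

$$\dot\xi=\max\{\Omega\bar y-\tfrac\rho3\Omega^2,0\}+\min\{\Omega\bar y+\tfrac\rho3\Omega^2,0\},\qquad\hat\theta=\theta_0+\tfrac{2\rho}3\operatorname{sign}\xi,$$

where $\operatorname{sign}0=0$. The sign of $\xi$ eventually tells which third of $\mathcal B$ contains $\theta$. For $w\ge2$ we have not determined the exact value of $\mathcal E_{D_w-1}$.

### 4.2 Well-conditioned regressors

The preceding proof uses arbitrarily weak pulses. Quadratic growth persists without them. The next argument combines the subspace idea of [8] with the Borsuk–Ulam theorem, which is used in a similar way in [12].

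**Proposition 3.** Let $w\ge2$ and $N<\lfloor w^2/4\rfloor$. Then $\mathcal E_N\ge\rho/\sqrt2$, even if the only admissible regressors are smooth, vanish for $t\ge2w$, and satisfy

$$\tfrac13I\le\int_0^{2w}\Omega\Omega^\top dt\le3I .$$

*Proof.* Let $k=\lfloor w/2\rfloor$. For $L\in\mathbb R^{k\times(w-k)}$ with $\|L\|=1$, apply $k$ pulses given by the rows of $A_L=[\,I\ \ {-L}\,]$, with outputs $A_L\theta_0$. These matrices $L$ form a sphere of dimension $\lfloor w^2/4\rfloor-1\ge N$, and $\xi(k)$ depends continuously on $L$. By the Borsuk–Ulam theorem, some $L$ and $-L$ lead to the same state.

Choose unit vectors $u,v$ with $Lv=u$ and $L^\top u=v$. The two inputs are generated by

$$\theta=\theta_0+\tfrac{\rho}{\sqrt2}\operatorname{col}(u,v),\qquad\theta'=\theta_0+\tfrac\rho{\sqrt2}\operatorname{col}(u,-v),$$

respectively. Append pulses whose rows form an orthonormal basis of $(\theta-\theta')^\perp$. The estimates of the two runs agree from time $k$ on, so one asymptotic error is at least $|\theta-\theta'|/2=\rho/\sqrt2$.

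It remains to check the two Gramians. The plane spanned by $\operatorname{col}(u,0)$ and $\operatorname{col}(0,v)$ is invariant under each. On it they act as $\left[\begin{smallmatrix}2&\mp1\\\mp1&1\end{smallmatrix}\right]$, with eigenvalues $(3\pm\sqrt5)/2$. On its orthogonal complement they equal $I+A_{\pm L}^\top A_{\pm L}$, whose eigenvalues lie in $[1,3]$. ∎

### 4.3 Estimators designed for a given robot

A robot cannot generate arbitrary regressors, and an estimator could try to exploit this. We now let the estimator see $(q,\dot q,\ddot q,P)$ in place of $(\Omega,y)$ in (4). Any filters are counted among its states.

**Proposition 4.** Let (1) satisfy Assumption 1. Fix $\theta_M$ and $\theta_U$, and let $\theta_R$ range over a ball of radius $\rho$ in the open positive orthant of $\mathbb R^n$. Call a motion admissible if it is smooth, starts and eventually remains at rest at a given point $q_0$, and makes the full regressor $\Omega\in\mathbb R^w$ IE.

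Consider estimators of $\theta_R$ with input $(q,\dot q,\ddot q,P)$. Their maps $f$ and $h$ may depend on the robot and on $\theta_M,\theta_U$. Their least worst-case error satisfies (6) with $D_n$ in place of $D_w$.

*Proof.* Subtracting the known terms from (2) leaves a regression for $\theta_R$ with regressor $\operatorname{col}(\dot q_1^2,\dots,\dot q_n^2)$. It is IE because it is part of $\phi$. The upper bounds follow from Proposition 2.

For the lower bounds, we repeat the proof of that proposition for $\theta_R\in\mathbb R^n$, with two changes.

*The pulses.* For a row $a$ with nonnegative entries, use the motion

$$q(t)=q_0+\psi(t-k+1)\sqrt a,$$

where the square root is taken entrywise. The power equals a known function of the motion plus $b\,\dot\psi^2$, with $b=a^\top\theta_R$. The input of the estimator thus depends only on $(a,b)$, and it does so continuously, uniformly in time.

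Choose $e$ with nonzero entries of both signs. Then $e^\perp$ meets the open positive orthant, so all of $v_1,\dots,v_n$ can be chosen with positive entries. For small $\eta$, the rows $a_k(z^k)$ are positive as well. Moreover, the vector $\delta=(x_n-x_n')e+O(\eta)$ of Step 2 has nonzero entries of both signs, since $|x_n-x_n'|\ge\kappa$.

*The continuation.* Put $\Lambda=\operatorname{diag}(\delta)$. Call a smooth motion from rest at $q_0$ to rest at $q_0$ *null* if $\dot q^\top\Lambda\dot q\equiv0$. Along a null motion, the two friction vectors of Step 2 produce the same power.

Let $\mathcal N\subset\mathbb R^w$ consist of the vectors $\vartheta$ such that $\phi^\top\vartheta\equiv0$ along every null motion. By finite dimensionality, finitely many null motions already determine $\mathcal N$. Their concatenation, followed by rest, is our continuation. We must show that it makes both records IE.

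Let $\vartheta\in\mathcal N$, and denote the corresponding model terms by $M_\vartheta$, $U_\vartheta$ and $\mathcal R_\vartheta$. The cone $\{v:v^\top\Lambda v=0\}$ spans $\mathbb R^n$, so straight moves along it reach every configuration. Hence, for every $q$, every $v$ in the cone and all real $\alpha,\beta$, some null motion passes through $q$ with $\dot q=\alpha v$ and $\ddot q=\beta v$. By (2),

$$\alpha\beta\,v^\top M_\vartheta v+\tfrac12\alpha^3\,v^\top(\partial_vM_\vartheta)v+\alpha\,\nabla U_\vartheta^\top v+\alpha^2\,v^\top\mathcal R_\vartheta v=0,$$

where $\partial_v$ is the directional derivative. Each coefficient of this polynomial in $(\alpha,\beta)$ must vanish.

A real quadratic form that vanishes on the null cone of a nondegenerate indefinite form is a multiple of that form. Consequently,

$$M_\vartheta(q)=c(q)\Lambda,\qquad\mathcal R_\vartheta=c'\Lambda,\qquad\nabla U_\vartheta=0 .$$

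The $(n,n)$ entry of $M_\vartheta$ is constant and $\delta_n\neq0$, so $c$ is constant.

Now consider the last pulse of either record. Its row $a$ satisfies $a^\top\delta\ne0$, so $\sigma:=\dot q^\top\Lambda\dot q=(a^\top\delta)\dot\psi^2$ is a nonzero function of compact support. Along this pulse,

$$\phi^\top\vartheta=\tfrac c2\dot\sigma+c'\sigma .$$

This vanishes identically only if $c=c'=0$, and then $\vartheta=0$ by Assumption 1. Both prolonged records are therefore IE. The rest of Steps 2 and 3 is unchanged. ∎

**Remark 2.** Suppose that all $w$ parameters are unknown and range over an open set. An estimator that converges from the motion and the power under IE then needs at least $D_n$ states, by Proposition 4. Applying (5) to (2) shows that $D_w$ states suffice. A rigid serial arm has $w=O(n)$ parameters, so its minimal order is $\Theta(n^2)$.

**Remark 3.** If $\theta_M,\theta_U$ are known and $\tau$ is available, (1) splits into $n$ scalar regressions for the friction coefficients. Proposition 1 solves them with $2n$ states. For a six-joint arm, replacing the torques by the power raises the requirement from at most 12 states to exactly 27.

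## 5 Discussion of the Memory Cost

The dynamic extension in [1, Proposition 2] consists of a vector, a symmetric matrix and a scalar, so it has $D_w+1$ states. It produces signals with $\mathcal Y=\Delta\theta$ and $\Delta>0$ after the excitation interval. With the output $\mathcal Y/\Delta$, it is an estimator of zero error in the sense of Definition 1. By Proposition 2, at most one of its states can be saved.

The estimator (5) achieves this saving and yields scalar regressions of the same form. Indeed, $(I-F)\theta=\hat\theta-F\theta_0$, so one may take

$$\Delta=\det(I-F),\qquad\mathcal Y=\operatorname{adj}(I-F)(\hat\theta-F\theta_0).$$

Then $\Delta\ge(c_c/(1+c_c))^w$ for $t\ge t_c$. We make no claim about the sensitivity of (5) to noise.

The table gives the figures for $w=7$, the number of parameters in the experiments of [1]. The filters that generate (3) are not counted.

| Estimator | Order | Worst-case error |
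|---|---|---|
| LS+DREM with its gradient stage | 43 | $0$ |
| Its dynamic extension alone | 36 | $0$ |
| Estimator (5) | 35 | $0$ |
| Any estimator of the form (4) | 34 | at least $\rho/3$ |
| Any estimator of the form (4) | at most 33 | at least $\rho$ |

The last two rows concern estimators that, like LS+DREM, must handle every IE regressor in $\mathbb R^7$. For an estimator tailored to that particular arm, we prove only the smaller bound of Proposition 4.

## 6 Conclusions

For noise-free linear regressions and estimators given by locally Lipschitz differential equations, convergence under every interval exciting regressor takes exactly $w(w+3)/2$ states. Least squares attains this number, and two states fewer remove all worst-case benefit of the data. For serial arms observed through their motion and power, the order remains quadratic in the number of joints even when the estimator is designed for the arm.

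The bounds do not cover estimators with discontinuous updates, such as history stacks, or controllers that choose their own excitation. The exact order for a known excitation level remains open, as does the exact order for all the parameters of a given arm.

## Appendix

### A Topological facts

Besides homotopy invariance, products and the exact sequence of a triple, we use the following properties of Čech cohomology for compact pairs in Euclidean space [14, Chapter 6].

- **(T1) Excision.** An inclusion $(X,A)\subset(X',A')$ with $X\setminus A=X'\setminus A'$ induces isomorphisms.
- **(T2) Continuity.** Each class in $H^j(K,A)$ extends to the pair $(K_\nu,A_\nu)$ of closed $\nu$-neighborhoods, for some $\nu>0$.
- **(T3) Product with a cube.** If $u$ generates $H^m(Z,\partial Z)$, then $\alpha\mapsto\alpha\times u$ is an isomorphism from $H^j(K,A)$ to $H^{j+m}((K,A)\times(Z,\partial Z))$.
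- **(T4) Duality.** $H^j(K,A)\cong H_{N-j}(\mathbb R^N\setminus A,\mathbb R^N\setminus K)$, with singular homology on the right.

If $A'\subset K'\subset K$ are compact and $j>\dim K$, then $H^j(K',A')=0$. This follows from the exact sequence of the triple $(K,K',A')$. In particular, $\dim$ is monotone under inclusion.

We also use the standard properties of the Brouwer degree $\deg(g,V,p)$ [15, Chapter 1]. It is locally constant in $p\notin g(\partial V)$ and invariant under homotopies that avoid $p$ on $\partial V$. It is nonzero only if $p\in g(V)$. For the identity map, it equals $1$ if $p\in V$ and $0$ if $p\notin\overline V$.

### B Proof of Lemma 1

Let $d=\dim K$, and choose $0\ne\alpha\in H^d(K,A)$. Extend it to $\bar\alpha\in H^d(K_\nu,A_\nu)$ by (T2). Choose $\varepsilon\in(0,1]$ such that $|\Phi(x,z,s)-x|\le\nu$ for $s\le\varepsilon$.

Consider the cube $E=Z\times[0,\varepsilon]$, and let $E_0=(Z\times\{0\})\cup(\partial Z\times[0,\varepsilon])$ be the union of its bottom and sides. Define the compact sets

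$$Y=\Phi(K\times E),\qquad B=\Phi(A\times E),$$
$$T=\Phi(K\times Z\times\{\varepsilon\}),\qquad S=\Phi(K\times E_0)\cup B .$$

*A class on the top face.* By hypothesis, $\zeta(\Phi(x,z,\varepsilon)):=z$ defines a map $\zeta:T\to Z$. It is continuous, since a continuous surjection between compact metric spaces is a quotient map. Put

$$T_0=(T\cap B)\cup\zeta^{-1}(\partial Z),\qquad c=\bar\alpha|_T\smile\zeta^*u\in H^{d+m}(T,T_0).$$

As a map $(K\times Z,A\times Z)\to(K_\nu,A_\nu)$, the map $\Phi(\cdot,\cdot,\varepsilon)$ is homotopic to the projection onto $K$. Hence $c$ pulls back to $\alpha\times u$ on $(K,A)\times(Z,\partial Z)$. This class is nonzero by (T3).

*Extension to the other faces.* Let $T_1=T\cap S$, which contains $T_0$. A point of $T_1\setminus B$ equals $\Phi(x,z,s)$, where either $s=0$, or $s>0$ and $z\in\partial Z$. In the first case it lies in $K$. In the second case it lies in $\zeta^{-1}(\partial Z)$, by hypothesis.

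Thus $T_1\setminus T_0\subset K$. Since $d+m>\dim K$, (T1) gives

$$H^{d+m}(T_1,T_0)\cong H^{d+m}(T_1\cap K,\,T_0\cap K)=0 .$$

By exactness, $c$ is the restriction of a class

$$c'\in H^{d+m}(T,T_1)\cong H^{d+m}(T\cup S,S).$$

*Raising the degree.* The map $\Phi$ sends the triple

$$\big(K\times E,\ \ (K\times\partial E)\cup(A\times E),\ \ (K\times E_0)\cup(A\times E)\big)$$

into $(Y,T\cup S,S)$. The class $\Phi^*c'$ is nonzero, because it restricts to $\alpha\times u$ on the top face.

The cube $E$ deformation retracts onto $E_0$. So the first space of the displayed triple has zero cohomology relative to the third, and the coboundary $\partial^*$ of that triple is injective. By naturality,

$$\Phi^*\partial^*c'=\partial^*\Phi^*c'\ne0 .$$

Therefore $H^{d+m+1}(Y,T\cup S)\ne0$, and $\dim Y\ge d+m+1$. ∎

### C Proof of Lemma 2

There are two disjoint nonempty sets $I_i$, so $N\ge1$. By the Tietze theorem, extend each $\Phi_i$ to $\mathbb R^N\times[0,1]$ so that $\Phi_i(x,0)=x$ for all $x$. The sets $I_i$ keep their original meaning.

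*Two maps.* Suppose that $K$ contains an open ball $V$ with center $p$. For small $s>0$, we have $\deg(\Phi_i(\cdot,s),V,p)=1$. Then $p$ lies in every $I_i$, which is impossible.

So $K$ has empty interior. Every component of $\mathbb R^N\setminus A$ then meets $\mathbb R^N\setminus K$. By (T4), $H^N(K,A)=0$ for every closed $A\subset K$, that is, $\dim K\le N-1$.

*Four maps.* We claim that $O\setminus K$ is connected for every open ball $O$. Otherwise, let $V$ be one of its components, so that $\partial V\subset K\cup\partial O$.

The connected set $O$ meets both $\overline V$ and its complement. Hence there is a point $x_0\in O$ whose every neighborhood meets both $V$ and $\mathbb R^N\setminus\overline V$. It belongs to at most one $I_i$, so we may assume that $x_0\notin I_1\cup I_2\cup I_3$.

Choose $\varepsilon>0$ and a small ball $O'$ centered at $x_0$ such that, for $i=1,2,3$, the ball $O'$ misses both

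$$\Phi_i(\partial O\times[0,\varepsilon])\qquad\text{and}\qquad\Phi_i(K\times\{\varepsilon\}).$$

Then $\deg(\Phi_i(\cdot,\varepsilon),V,p)$ has a constant value $c_i$ for $p\in O'$.

Pick $p\in O'\cap V$ and $p'\in O'\setminus\overline V$. If $p\notin I_i$, the homotopy $\Phi_i$ avoids $p$ on $\partial V\times[0,\varepsilon]$, so $c_i=1$. In the same way, $p'\notin I_i$ implies $c_i=0$. Each of the three disjoint sets $I_1,I_2,I_3$ must therefore contain $p$ or $p'$. This contradiction proves the claim.

Now let $A\subset K$ be closed, and put $W=\mathbb R^N\setminus A$. Since $K$ has empty interior, $H_1(W,W\setminus K)$ is generated by paths in $W$ with endpoints outside $K$. Divide such a path into pieces, each contained in an open ball inside $W$. Move the division points slightly so that they lie outside $K$. By the claim, each piece can be replaced, within its ball, by a path that avoids $K$.

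Thus $H_1(W,W\setminus K)=0$. By (T4), $H^{N-1}(K,A)=0$, and so $\dim K\le N-2$. ∎
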